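\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\eps}{{\varepsilon}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\calX}{{\mathcal X}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\textbf{Boltzmann generators of nearly logarithmic size in the accuracy and subexponential size in the number of atoms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent theorem of Rehman and Friesecke \cite{RF} states that RealNVP flows approximate the Boltzmann distribution of a molecular system to any accuracy $\eps$ in the Wasserstein distance. It gives no bound on the size of the flow. We prove that two coupling layers suffice. In a box, or in any other semialgebraic domain, they need only $M\log(1/\eps)\,(\log\log(1/\eps))^3$ weights from a fixed finite set, which is optimal for such weights up to powers of $\log\log(1/\eps)$. For $N$ atoms in a box, with extensive energy and boundedly many atom types and molecular species, we show that $M\le\exp(CN^{2/3}\log^6N)$. This holds at every temperature, with untruncated Coulomb and Lennard-Jones interactions.

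With five layers and the same prefactor we obtain accuracy $\eps$ in $L^1$ at size $M\eps^{-2}\log^3(1/\eps)$. The proof sweeps a plane through the system, records the atoms behind it by multipole moments, and realizes the resulting sampler as an invertible map.
\end{abstract}

\section{Introduction}

The aim of this paper is to bound the size of the network that a Boltzmann generator needs in order to sample a molecular system to a given accuracy.

A Boltzmann generator \cite{Noe} is an invertible neural network, typically a RealNVP flow \cite{Dinh}, which pushes a simple reference density $\rho_0$ forward to an approximation of the equilibrium density $\rho_1$ of $N$ atoms. The dimension $d=3N$ is large. The density $\rho_1$ vanishes where atoms collide, is in general discontinuous where a torsion angle degenerates, and may have exponentially many metastable regions. The main theorem of Rehman and Friesecke \cite[Theorem 4]{RF} states that, on a bounded $C^3$ domain, for every $\eps>0$ some RealNVP flow $F$ satisfies $W_2(F_\sharp\rho_0,\rho_1)<\eps$.

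General approximation theory says little about the cost of such a flow. The universality theorems for coupling flows in \cite{Teshima,Ishikawa,Draxler} are qualitative. Koehler, Mehta and Risteski \cite{KMR} show that three affine couplings suffice in $W_2$ for a Gaussian prior in even dimension, without bounding the networks inside the layers. Non-invertible ReLU generators for arbitrary targets \cite{LuLu,PEB} come with size bounds of order $\eps^{-d}$. Zech and Marzouk \cite{ZM} reach size $O(\log^{d+1}(1/\eps))$ with triangular ReLU transports, in $L^1$ as well. They need densities which are positive and analytic on a closed cube, and molecular densities are neither. Polynomial-time samplers for continuum particles, such as that of \cite{KVZ}, concern repulsive potentials at low activity. This leaves three questions.
\begin{itemize}
\item \textbf{Dependence on the accuracy:} Is there a rate in $\eps$ which suffers neither from the dimension nor from the singularities, and what is the best one?
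\item \textbf{Dependence on the number of atoms:} Without any assumption of fast mixing or high temperature, must the size grow exponentially in $N$?
\item \textbf{Strong convergence:} Convergence of densities in $L^1$ is conjectured in \cite{RF}. Can it be obtained for the singular target with a dimension-independent exponent?
\end{itemize}

For the first question we show that two layers of total size $(\log(1/\eps))^{1+o(1)}$ suffice, and that the exponent $1$ cannot be lowered for weights from a finite set (Theorem \ref{thm:reject} and Proposition \ref{prop:lower}). The flow carries out rejection sampling digit by digit, in the manner of Devroye and Gravel \cite{DG}. We draw many random variables from one input by tent maps, as in \cite{BT}, and we hide one block of coordinates in the low digits of the other, as in \cite{KMR}.

The second question takes most of the work. We show that the logarithm of the size is bounded, up to logarithmic factors, by the area $N^{2/3}$ of a cross-section of the system (Theorem \ref{thm:area}). The exponent $2/3$ is familiar from separator algorithms, for example for ground states of lattice proteins with contact interactions \cite{FW}. Here all pairs of atoms interact, there is no hard core, bonds can stretch, and the whole distribution must be reproduced. We handle this by combining a Radon transform estimate of Oberlin--Stein type \cite{OS} with the expansions of the fast multipole method \cite{GR}.

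The obstacle in the third question is invertibility: a flow cannot discard rejected proposals. We store them in the position of the output within a small cell, in such a way that they fill the cell almost uniformly (Proposition \ref{prop:five} and Theorem \ref{thm:reject}).

Together these results give a two-layer flow with Wasserstein error $\eps$ and size at most
\[
\exp\bigl(CN^{2/3}\log^6N\bigr)\cdot\log\tfrac1\eps\,\bigl(\log\log\tfrac1\eps\bigr)^3 .
\]
The precise statement is Theorem \ref{thm:main}. To our knowledge, it is the first size bound for these distributions which is subexponential in $N$, and the first whose rate in $\eps$ does not depend on $N$.

\section{Molecular systems in equilibrium}

Let $N\ge2$, $d=3N$, and let $\Omega$ be a domain (nonempty, open and connected) contained in the box $D=(0,L)^d$. We choose the unit of length so that $L\ge1$ is a power of two. Write $r_{ij}$ for the distance between atoms $i$ and $j$. We use the force field of \cite{RF}, split into a radial and an angular part, $U=U_r+U_a$:
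\begin{equation}\label{pot}
\begin{aligned}
U_r&=\sum_{\text{bonds}}b_{ij}(r_{ij}-\bar\ell_{ij})^2+\sum_{i<j}\Bigl(\frac{q_iq_j}{r_{ij}}+\frac{A_{ij}}{r_{ij}^{12}}-\frac{B_{ij}}{r_{ij}^{6}}\Bigr),\\
U_a&=\sum_{\text{angles}}a_{ijk}(\alpha_{ijk}-\bar\alpha_{ijk})^2+\sum_{\text{torsions}}\ \sum_{n=1}^{n_{\max}}\kappa_{ijkl,n}\bigl[1+\cos(n\phi_{ijkl}-\bar\phi_{ijkl,n})\bigr].
\end{aligned}
\end{equation}
Angles and torsions belong to paths of three and four atoms in the bond graph. We have $b_{ij},a_{ijk}>0$ and $\kappa_{ijkl,n},A_{ij},B_{ij}\ge0$, and $A_{ij}>0$ whenever $q_iq_j<0$ or $B_{ij}>0$. For an inverse temperature $\beta>0$ put
\[
f=e^{-\beta U}1_\Omega,\qquad \rho_1=f\Big/\int f .
\]

To state uniform bounds we fix a number $\Lambda\ge2$ with $L\le N^\Lambda$ which bounds the following: the moduli of all constants in \eqref{pot}, the degrees in the bond graph, $\beta$, $1/\beta$, and the reciprocals of the $b_{ij}$ and of the nonzero $A_{ij}$. Every system has such a $\Lambda$. The letters $C,c$ denote positive constants which may change from line to line. \emph{If $\Omega=D$ they depend only on $\Lambda$}, unless we say otherwise. For other domains they may also depend on $\Omega$. The sign conditions give $U\ge-CN^2$ and $0\le U_a\le CN$.

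A reference density $\rho_0$ on $\R^d$ is \emph{admissible} if $\int|x|^2\rho_0\le N^\Lambda$ and the marginal density of the last coordinate has total variation at most $N^\Lambda$. After enlarging $\Lambda$, this covers Gaussians, the uniform density on $D$, and Lipschitz densities on bounded domains of finite perimeter.

The set $\Omega$ is \emph{semialgebraic} if it is a finite Boolean combination of sets given by polynomial inequalities. Boxes, balls and products of balls are examples. For the dependence on $N$ we use the following class.

\begin{definition}\label{def:ext}
The system is \emph{extensive} if:
\begin{enumerate}
\item[(i)] \textbf{Energy:} $\Omega=D$ and $\inf_DU\le\Lambda N$.
\item[(ii)] \textbf{Types:} The atoms have at most $\Lambda$ types, the numbers $q_i,A_{ij},B_{ij}$ depend only on the types, and all $A_{ij}$ are positive.
\item[(iii)] \textbf{Species:} The molecules, that is, the components of the bond graph, belong to at most $\Lambda$ species. Molecules of one species are copies of each other, with the same types and constants.
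\end{enumerate}
\end{definition}

Molecules may be arbitrarily large, so the definition allows polymer melts and solvated macromolecules as well as simple liquids and ionic solids. Neither the density nor $\beta$ is assumed small.

We write $\av g$ for the mean of $g$ over $D$. A \emph{cell of level $p$} is a dyadic subcube of $D$ of side $L2^{-p}$, indexed by $k\in\{0,\dots,2^p-1\}^d$. Let $v\not\equiv0$ assign a nonnegative integer to each cell of level $p$. We regard $v$ as a step function on $D$, write $\rho_v=v/\int v$, and put
\[
[v]=\{(k,j):\ j\in\mathbb Z,\ 0\le j<v(k)\}.
\]

\section{Coupling flows and a limit to their accuracy}

Split the scalar coordinates $x_1,\dots,x_d$ into the block $x_a$ of the first $d_a=\lceil d/2\rceil\ge3$ and the block $x_b$ of the other $d_b$. A \emph{layer} is a RealNVP coupling
\[
(x_a,x_b)\mapsto\bigl(x_a,\ x_b\odot\exp(s(x_a))+t(x_a)\bigr),
\]
or the same with the blocks exchanged. A \emph{flow} is a composition of layers. It is a locally bilipschitz bijection of $\R^d$. We use no padding and no linear layers.

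The maps $s,t$ are ReLU networks on directed acyclic graphs, so skip connections are allowed. Each node applies $\max(0,\cdot)$ or the identity to an affine function of its predecessors. All nonzero weights and biases must belong to
\[
\{-1,\ \tfrac13,\ \tfrac12,\ \log2,\ 1,\ 2\}.
\]
The \emph{size} of a flow is the total number of nonzero weights and biases. Thus no information is hidden in the digits of a real parameter. We multiply by $2^{\pm m}$ at a cost of $m$ weights.

One layer cannot suffice in general, since it leaves the marginal of one block unchanged. The size is limited as follows.

\begin{proposition}[Lower bound]\label{prop:lower}
Fix $N$, $\Omega$, $\rho_0$ and a potential \eqref{pot} which is not almost everywhere constant on $\Omega$. There is $c>0$, depending only on $N$, with the following property. For almost every $\beta>0$ and all sufficiently large $n$, every flow with $W_2(F_\sharp\rho_0,\rho_1)\le2^{-n}$ has size at least $cn/\log n$, whatever its number of layers.
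\end{proposition}

\begin{proof}[\bf Proof]
A flow of size at most $S\ge2$ can be described by $O(S\log S)$ bits. For small $c$ there are therefore at most $2^{n/2}$ flows of size less than $cn/\log n$, once $n$ is large.

Fix $\beta_0$. As $U$ is not constant, some $\varphi\in C_c^\infty(\R^d)$ has nonzero covariance with $U$ at $\beta_0$. This covariance equals $-\frac{d}{d\beta}\int\varphi\rho_1$ and is continuous in $\beta$. Since $\varphi$ is Lipschitz, on an interval around $\beta_0$ the $W_2$ distance between two Boltzmann distributions is at least a constant times the difference of their $\beta$. One flow can thus reach accuracy $2^{-n}$ only for a set of $\beta$ of diameter $O(2^{-n})$ in this interval. Since $\sum_n2^{n/2}2^{-n}<\infty$, the Borel--Cantelli lemma proves the claim on the interval. Countably many such intervals cover $(0,\infty)$.
\end{proof}

\section{Normalizing flow realization of sampling circuits}

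The size of a Boolean circuit is the number of its inputs, outputs and gates of fan-in at most two. An \emph{algorithm} is a fixed multitape Turing machine which may read precomputed data, such as tables and digits of constants, from extra tapes. We use three standard facts.
\begin{enumerate}
\item[(F1)] Replacing the gates by $\min$, $\max$ and $t\mapsto1-t$ turns a circuit of size $S$ into a ReLU network of size $O(S)$. It maps inputs in $[0,1]$ to outputs in $[0,1]$.
\item[(F2)] $T$ steps of an algorithm, with its data fixed, are simulated by a circuit of size $O(T\log T)$ \cite{PF}. Conversely, a circuit given as data can be evaluated in time polynomial in its size.
\item[(F3)] Arithmetic operations, square roots, and $\exp,\log,\arctan$ on fixed compact intervals of their domains can be computed to $p$ digits in time $O(p\log^2p)$ \cite{Brent,HH}.
\end{enumerate}

\subsection{Reading digits}

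Let $\|t\|$ be the distance from $t$ to $\mathbb Z$. Using one steep ramp for each digit would make our size bound quadratic in $\log(1/\eps)$. We avoid this by decoding from the last digit to the first, as in Kitaev's phase estimation \cite{Kitaev}.

\begin{lemma}\label{lem:digits}
For integers $m\ge1$ and $g\ge2$ there is a network $\R\to[0,1]^m$ of size $O(m+g)$ which returns the first $m$ binary digits $\xi_1,\dots,\xi_m$ of every $\xi\in[0,1)$ with $\|2^m\xi\|\ge2^{-g}$.
\end{lemma}

\begin{proof}[\bf Proof]
On $[0,1]$ the functions $\|\xi\pm\frac13\|$ cost $O(1)$ weights. We have $\|2t\|=\min(2\|t\|,1-2\|t\|)$ and $2^j\equiv\pm1\pmod 3$. So $O(m)$ weights give all the numbers $u_j^\pm=\|2^{j-1}\xi\pm\frac13\|$, $1\le j\le m$. Let $t_j$ be the fractional part of $2^{j-1}\xi$, and let $\chi(t)=\min(1,\max(0,t))$.

The difference $u_m^--u_m^+$ has modulus $\min(\|2^m\xi\|,\frac13)$ and the sign of $t_m-\frac12$. Hence $\xi_m=\chi(2^g(u_m^--u_m^+))$.

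Let $j<m$. If $\xi_{j+1}=0$, then either $t_j\in[0,\frac14)$ and $u_j^+\ge\frac13$, or $t_j\in[\frac12,\frac34)$ and $u_j^+\le\frac16$. If $\xi_{j+1}=1$, then either $t_j\in[\frac14,\frac12)$ and $u_j^-\le\frac16$, or $t_j\in[\frac34,1)$ and $u_j^-\ge\frac13$. Therefore
\[
\xi_j=\max\bigl\{\min(1-\xi_{j+1},\chi(2-6u_j^+)),\ \min(\xi_{j+1},\chi(6u_j^--1))\bigr\},
\]
which costs $O(1)$ weights per digit. These formulas take values in $[0,1]$ for every real input.
\end{proof}

\subsection{Two layers for an arbitrary sampler}

\begin{proposition}\label{prop:two}
Let $\rho_0$ be admissible and $p\ge1$. Suppose that a circuit of size $S$, fed with independent fair bits, outputs a cell of level $p$. Suppose that, under some coupling, this cell contains a sample $X\sim\rho_1$ with probability at least $1-2^{-p}$. Then there is a two-layer flow $F$ of size at most $C(S+N\log N)$ with $F(D)\subset D$ and
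\[
W_2(F_\sharp\rho_0,\rho_1)\le N^C2^{-p/2}.
\]
\end{proposition}

\begin{proof}[\bf Proof]
Rescaling the inputs and outputs of the networks costs $O(d\log L)$ weights. So we may assume $L=1$, with the second moment and the variation of the marginal bounded by $V=N^C$. Let $m$ be the number of inputs of the circuit. Note that $S\ge m+dp$.

Let $x\sim\rho_0$ and $r=p+\lceil\log_2V\rceil$. Then $|x|<2^r$ with probability at least $1-2^{-p}$. The density of the fractional part of $2^rx_d$ is a Riemann sum of mesh $2^{-r}$ for the marginal density of $x_d$. It therefore differs from $1$ by at most $2^{-r}V\le2^{-p}$. The first $m$ digits of this fractional part are the digits number $2r+2,\dots,2r+1+m$ of $(x_d+2^r)/2^{r+1}$. We read them by Lemma \ref{lem:digits} with $g=p+1$, feed them to the circuit by (F1), and assemble the lower corner $y$ of the output cell from its digits.

We can couple $x$ and $X$ so that, outside an event of probability $C2^{-p}$, we have $|x|<2^r$, the digits are read exactly, and $X$ lies in the output cell. Call this the good event.

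Put $m'=p+2+pd_b$ and $\delta=2^{-r-m'-2}$. Let $\hat y=y+2^{-p-2}(1,\dots,1)$. Let $\omega\in(0,1)$ have as its binary digits the $pd_b$ digits of $y_b$ followed by a single $1$. The first layer is
\[
z_a=\delta x_a+\hat y_a+2^{-p-2}\omega e_1 .
\]
On the good event $\|2^{m'}z_1\|\ge\frac14$, and the digits number $p+3,\dots,m'$ of $z_1$ are those of $y_b$. The second layer reads them from $z_1$ by Lemma \ref{lem:digits}, reassembles $\hat y_b$, and sets $z_b=\delta x_b+\hat y_b$. The size is as claimed.

For every input, all values used as digits lie in $[0,1]$. Hence $F(x)-\delta x\in[2^{-p-2},1-2^{-p-1}]^d$ for all $x\in\R^d$, which gives $F(D)\subset D$. On the good event $F(x)-\delta x$ lies in the cell of $X$. Thus
\[
(\E|F(x)-X|^2)^{1/2}\le\delta\sqrt V+\sqrt d\,(2^{-p}+C2^{-p/2}).\qedhere
\]
\end{proof}

\subsection{Five layers for a reversible sampler}

The flow just constructed concentrates its mass on a small part of each cell. To approximate in $L^1$ we need a sampler which is almost a bijection. Its input can then be erased by computing the inverse, following Bennett \cite{Bennett}.

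\begin{proposition}\label{prop:five}
Let $\rho_0$ be uniform on $D$, let $\eta=2^{-n}$ with $2\le n\le S$, and let $v\le2^S$ be a nonnegative integer step function of level $p\ge1$. Let $\pi$ be an injection of a set $J\subset\{0,\dots,2^m-1\}$ into $[v]$, where
\[
|J|\ge(1-\eta)\max(2^m,|[v]|).
\]
Suppose that circuits of size at most $S$ compute $\pi$, $\pi^{-1}$ and, for each $k$ with $v(k)>0$, a binary number $\sigma_k\in[\log_2v(k),\log_2v(k)+\eta]$. Then there is a five-layer flow of size at most $Cd(S+\log N)$ with $\|F_\sharp\rho_0-\rho_v\|_{L^1}\le Cd\eta$.
\end{proposition}

\begin{proof}[\bf Proof]
Again let $L=1$. Write $2^mx_d=z+u$ with $z$ an integer and $u\in[0,1)$. Call $x$ good if $z\in J$ and $x_1,\dots,x_{d-1},u\in[\eta,1-\eta]$. This has probability at least $1-(2d+1)\eta$.

For good $x$ let $(k,j)=\pi(z)$, let $\kappa<2^{pd_b}$ be the integer formed by the digits of $k_b$, and put $\lambda_k=2^{-\sigma_k}$. Then $(1-\eta)/v(k)\le\lambda_k\le1/v(k)$. The layers act on good inputs as follows.
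\begin{enumerate}
\item Read $z$ from the last coordinate. Add $k_a+2^p(\kappa+2^{pd_b}j)e_1$ to block $a$.
\item Read $(k,j)$ from the integer parts of block $a$ and compute $z=\pi^{-1}(k,j)$. Replace $x_d$ by $2^mx_d-z+j=j+u$.
\item Read $j$ from the last coordinate. Subtract $2^{p+pd_b}je_1$ from block $a$.
\item Read $k$ from block $a$. Multiply the last coordinate by $\lambda_k$, then add $k_b$ to block $b$ and multiply this block by $2^{-p}$.
\item Read $k_b$ from block $b$. Subtract $2^p\kappa e_1$ from block $a$ and multiply this block by $2^{-p}$.
\end{enumerate}
The result is
\[
F(x)=2^{-p}\bigl(k+(x_1,\dots,x_{d-1},\lambda_k(j+u))\bigr).
\]
We have $\eta/(2v(k))\le\lambda_k(j+u)\le1-\eta/v(k)$. So each reading asks for the integer part of a number in $[0,2^{CS}]$ whose distance from $\mathbb Z$ is at least $2^{-CS}$. After rescaling, Lemma \ref{lem:digits} does this with $O(S)$ weights, and there are $O(d)$ readings. All logarithmic scales are $\log2$ times computed binary numbers. This proves the size bound.

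At a good point the Jacobian determinant is $2^{m-pd}\lambda_k$, and $F(x)$ lies in the cell $k$. Since $F$ is injective, the good part of $\rho_0$ is pushed to a density $\rho'$ with
\[
\rho'\le\frac{2^{pd}v}{(1-\eta)2^m}\le(1-\eta)^{-2}\rho_v .
\]
Hence $(1-\eta)^2\rho'$ lies below both $F_\sharp\rho_0$ and $\rho_v$, and its mass is at least $1-(2d+3)\eta$.
\end{proof}

\section{Theoretical results}

We now construct the circuits. We first enclose the Boltzmann factor between computable step functions and reduce the problem to finding an upper envelope for it. We then build an envelope for extensive systems.

\subsection{Regularization by step functions}

\begin{lemma}\label{lem:reg}
Let $\Omega$ be semialgebraic and $p\ge2$.\\[1mm]
{\rm a)} There are step functions $0\le f_p^-\le f\le f_p^+$ of level $p$, with values in $2^{-p}\mathbb Z$, such that $\av{f_p^+-f_p^-}\le2^{N^C-cp}$. Their values on a given cell can be computed in time $N^Cp\log^2p$.\\[1mm]
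{\rm b)} Let $V$ be a summand of $U_a$, and let $\underline V$ equal the infimum of $V$ on each cell of level $p$. Then $\av{V-\underline V}\le N^C2^{-cp}$.
\end{lemma}

\begin{proof}[\bf Proof]
Consider the following polynomials: the $r_{ij}^2$, the squared areas of all triangles of atoms and, if $\Omega\ne D$, the nonzero polynomials defining $\Omega$. Let $\Delta(x)$ be the minimum of $1$ and their moduli. It is $N^C$-Lipschitz on $D$. Where $\Delta>0$, each summand of $U$ is smooth, with gradient at most $N^C\Delta^{-C_1}$ for a constant $C_1\ge1$.

For a nonzero polynomial $P$ of degree at most $m$, the set $\{|P|\le\delta\sup_D|P|\}$ has relative volume at most $4d\,\delta^{1/m}$ in $D$ \cite{BG}. Hence $\{\Delta\le\delta\}$ has relative volume at most $N^C\delta^c$.

Put $\delta=2^{-p/(2C_1)}$. For $p\le C\log N$ the lemma is trivial. So we may assume that $\Delta$ varies by at most $\delta/2$ on each cell. Compute $\Delta$ at the center of a cell to within $\delta/2$, and call the cell regular if the result is at least $2\delta$.

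On the other cells $\Delta\le3\delta$, so their relative volume is at most $N^C2^{-cp}$. On them we use the bounds $0\le f\le2^{CN^2}$ and $0\le V\le C$.

On a regular cell $\Delta\ge\delta$. There $1_\Omega$ is constant, each summand of $U$ oscillates by at most $N^C2^{-p/2}$, and $f$ oscillates by at most $2^{N^C-p/2}$. This proves b). For a), evaluate $f$ at the center with error $2^{-p}$, add and subtract the bounds for the error and the oscillation, round outward, and truncate at $0$. The evaluation takes $N^C$ operations of the kind listed in (F3), on numbers with $N^Cp$ digits. For the final exponential we return $0$ if the computed $\beta U$ exceeds $p+1$, and otherwise reduce the argument modulo $\log2$.
\end{proof}

\subsection{From envelopes to flows}

\begin{definition}
An \emph{envelope of cost} $K\ge N$ is a step function $w$ of some level $p_0\le K$, with positive integer values, together with a power of two $\gamma\in[2^{-K},2^K]$, such that:
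\begin{enumerate}
\item[(i)] $\gamma f\le w$ almost everywhere, and $\av w\le K\gamma\av f$.
\item[(ii)] With $W=|[w]|$, circuits of size at most $K$ compute $w$, a bijection $\{0,\dots,W-1\}\to[w]$, and its inverse.
\end{enumerate}
\end{definition}

\begin{theorem}[Rejection sampling by coupling flows]\label{thm:reject}
Let $\Omega$ be semialgebraic, let $n\ge2$, and suppose that there is an envelope of cost $K$.\\[1mm]
{\rm a)} If $\rho_0$ is admissible, some two-layer flow of size at most $K^Cn\log^3n$ satisfies $F(D)\subset D$ and $W_2(F_\sharp\rho_0,\rho_1)<2^{-n}$.\\[1mm]
{\rm b)} If $\rho_0$ is uniform on $D$, some five-layer flow of size at most $K^C4^nn^3$ satisfies $\|F_\sharp\rho_0-\rho_1\|_{L^1}<2^{-n}$.
\end{theorem}

\begin{proof}[\bf Proof]
Let $m_0=\lceil\log_2W\rceil$. A \emph{trial} draws $z$ uniformly from $\{0,\dots,2^{m_0}-1\}$ and rejects if $z\ge W$. Otherwise it computes the corresponding $(k,j)\in[w]$, draws $X$ uniformly in the cell $k$ and $H$ uniformly in $[j,j+1)$, and accepts if $H<\gamma f(X)$. Given $z<W$, the pair $(X,H)$ is uniform under the graph of $w$. So a trial accepts with probability at least $1/(2K)$, and an accepted $X$ has law $\rho_1$.

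a) Let $p$ run through the powers of two which are at least $\max(2,p_0)$. At stage $p$ reveal the level-$p$ cell of $X$ and $p$ fractional digits of $H$. Stop as soon as comparison with $\gamma f_p^\pm$ decides the trial. If it does not, then
\[
\gamma f_p^-(X)-2^{-p}\le H\le\gamma f_p^+(X)+2^{-p}.
\]
By Lemma \ref{lem:reg} and $w\ge1$, this has probability at most $2^{K^C-cp}$. The last stage $P$ of a trial (with $P=2$ if $z\ge W$) therefore satisfies $\E\,2^{cP}\le2^{K^C}$, with new constants. The trial takes time $K^CP\log^2P$.

Fix an integer $q\ge2$ and run $4Kq$ independent trials. The probability that none accepts is at most $e^{-2q}\le2^{-q-1}$. By Markov's inequality for $2^{c\sum P}$, the sum of their last stages exceeds $K^Cq$ with probability at most $2^{-q-1}$, for a suitable $C$. If either event occurs, stop and output a fixed cell. Otherwise output the level-$q$ cell of the first accepted $X$, revealing further digits if necessary.

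This algorithm runs in time $K^Cq\log^2q$. By (F2) it gives a circuit of size $K^Cq\log^3q$ to which Proposition \ref{prop:two} applies at level $q$. Take $q=2n+\lceil C\log N\rceil$.

b) Let $\eta=2^{-n-\lceil C\log N\rceil}$. Since $\gamma\av f\ge1/K$, Lemma \ref{lem:reg} gives a level $p$, with $p_0\le p\le K^Cn$, for which $w'=\lfloor2^p\gamma f_p^-\rfloor$ satisfies
\[
2^{-p}w'\le\gamma f\le w,\qquad \av{\gamma f-2^{-p}w'}\le\eta\gamma\av f .
\]
In particular $\|\rho_{w'}-\rho_1\|_{L^1}\le2\eta$.

Let $\calX$ be the set of \emph{seeds}, consisting of $z$, of $d(p-p_0)$ further digits of $X$, and of $p$ fractional digits of $H$. The seeds with $z<W$ correspond bijectively to the elements of $[2^pw]$, where $w$ is now viewed at level $p$. Call a seed accepted if its element lies in $[w']$. The fraction $\mu$ of accepted seeds is at least $1/(4K)$. The acceptance test, and the correspondence in both directions, take time $K^Cn\log^2n$.

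We now hide one accepted seed among many unconditioned ones, an idea which also underlies the convex-split lemma \cite{ADJ}. Put $r=4\eta^{-2}$ and $T=\lceil r/\mu\rceil$, so that $r\le\mu T\le r+1$. An input consists of $T$ seeds and an index $i\in\{1,\dots,r\}$. The number of inputs is a power of two, $2^m=r|\calX|^T$. Let $J$ be the set of inputs with at least $i$ accepted seeds.

For an input in $J$, remove the $i$-th accepted seed from the list. Let $(k,j')\in[w']$ be its element, let $l\in\{0,\dots,T-1\}$ be its position, and let $R<|\calX|^{T-1}$ be the integer formed by the remaining seeds. Define
\[
\pi(\text{input})=\bigl(k,\ (j'T+l)|\calX|^{T-1}+R\bigr)\in[v],\qquad v=T|\calX|^{T-1}w'.
\]
This map is injective: reinsert the seed at position $l$ and count accepted seeds to recover $i$. We have $\rho_v=\rho_{w'}$ and $|[v]|=\mu T|\calX|^T\ge2^m$. The number $\nu$ of accepted seeds in a random list has mean $\mu T$ and variance at most $r+1$. Hence
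\[
\frac{|J|}{|[v]|}=\frac{\E\min(\nu,r)}{\mu T}\ge\frac{r-\sqrt{r+1}}{r+1}\ge1-\eta .
\]
The maps $\pi,\pi^{-1}$ and the numbers $\sigma_k$ can be computed in time $K^CTn\log^2n$, and $T\le K^C4^n$. By (F2) they have circuits of size $K^C4^nn^3$. Proposition \ref{prop:five} gives a flow with $L^1$ error at most $Cd\eta<2^{-n}$.
\end{proof}

\subsection{Planes through a configuration of low energy}

In this subsection and the next the system is extensive. Let $\delta_i$ be the distance from atom $i$ to the nearest other atom, and put
\[
\calE=\sum_{\text{bonds}}r_{ij}^2+\sum_i\delta_i^{-12}.
\]

\begin{lemma}[Stability]\label{lem:stab}
We have $U_r\ge c\,\calE-CN$. Moreover, if $n_Q$ is the number of atoms in the cube $Q$ of the unit grid of $\R^3$, then $\sum_Qn_Q^5\le C(N+\calE)$.
\end{lemma}

\begin{proof}[\bf Proof]
For the Coulomb term we use Onsager's argument \cite{Onsager}. Spread each charge uniformly over the sphere of radius $\delta_i/2$ about its atom. The balls have disjoint interiors, so the mutual energies are unchanged by Newton's theorem. The total electrostatic energy is nonnegative and the self-energies are $q_i^2/\delta_i$. Thus $\sum_{i<j}q_iq_j/r_{ij}\ge-\sum_iq_i^2/\delta_i$.

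The atoms $j$ with $\delta_j\ge\delta_i$ have mutual distances at least $\delta_i$. Summing over shells about atom $i$ gives $\sum_{j\ne i,\ \delta_j\ge\delta_i}r_{ij}^{-6}\le C\delta_i^{-6}$. Also $\sum_{i<j}r_{ij}^{-12}\ge\frac12\sum_i\delta_i^{-12}$. The nonbonded energy is therefore at least $\sum_i(c\delta_i^{-12}-C\delta_i^{-6}-C\delta_i^{-1})$. Together with $(r-\bar\ell)^2\ge r^2/2-\bar\ell^2$ this proves the first claim.

If $n_Q\ge2$, the balls of radius $\delta_i/2$ about the atoms in $Q$ are disjoint and have radius at most $1$. So $\sum_{i\in Q}\delta_i^3\le C$, and Jensen's inequality gives $\sum_{i\in Q}\delta_i^{-12}\ge cn_Q^5$.
\end{proof}

Let $\theta$ be uniform on the unit sphere of $\R^3$, and let $\Pi_t=\{\zeta\in\R^3:\theta\cdot\zeta=t\}$. The next lemma controls all these parallel planes at once. Its proof starts from a discrete form of the Oberlin--Stein bound for the Radon transform \cite{OS}. A planar relative for disjoint disks is due to Alon, Katchalski and Pulleyblank \cite{AKP}.

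\begin{lemma}[Cross-sections]\label{lem:planes}
Consider a configuration with $\calE\le E$, where $E\ge N$.\\[1mm]
{\rm a)} For a cubic grid of side $s$, let $M_s(t)$ be the number of cubes which contain an atom and whose center is within $9s$ of $\Pi_t$. Then $\E\sup_tM_s(t)\le CN^{2/3}$.\\[1mm]
{\rm b)} Let $M'(t)$ be the number of bonds whose segment meets $\Pi_t$. Then $\E\sup_tM'(t)\le CE^{2/3}$.
\end{lemma}

\begin{proof}[\bf Proof]
Let $\zeta_1,\dots,\zeta_m\in\R^3$ and $\ell>0$. Let $P$ be the number of ordered pairs $(i,j)$, including $i=j$, with $|\zeta_i-\zeta_j|\le4\ell$. We claim that
\begin{equation}\label{radon}
\E\sup_t\#\{i:|\theta\cdot\zeta_i-t|\le\ell\}\le C(mP)^{1/3}.
\end{equation}
By scaling, let $\ell=1$. Fix a smooth $0\le\varphi\le1$ which equals $1$ on the ball of radius $3/2$ and vanishes outside the ball of radius $2$. Put $g=\sum_i\varphi(\cdot-\zeta_i)$. Then $\|g\|_{L^1}\le Cm$ and $\|g\|_{L^2}^2\le CP$. The count in \eqref{radon} is at most $\int_{\Pi_t}g$, whose Fourier transform in $t$ is $\hat g(\tau\theta)$. So for every $\lambda>0$ the supremum is at most
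\[
\int_\R|\hat g(\tau\theta)|\,d\tau\le2\lambda\|g\|_{L^1}+\Bigl(\frac2\lambda\int_\R\tau^2|\hat g(\tau\theta)|^2d\tau\Bigr)^{1/2}.
\]
By polar coordinates and Plancherel's theorem, the last integral has mean $\|g\|_{L^2}^2/2\pi$. The choice $\lambda=(P/m^2)^{1/3}$ proves \eqref{radon}.

For a), apply \eqref{radon} to the centers of the occupied cubes, with $\ell=9s$. Here $m\le N$ and $P\le Cm$.

For b), sort the bonds into classes $\ell=1,2,4,\dots$, according to the least such $\ell$ which bounds their length. A class has $m\le CE/\ell^2$ bonds. Take as points one endpoint of each bond in the class, and let $\nu_Q\le\Lambda n_Q$ be their number in the unit cube $Q$. By H\"older's inequality and Lemma \ref{lem:stab},
\[
P\le C\ell^3\sum_Q\nu_Q^2\le C\ell^3\Bigl(\sum_Q\nu_Q\Bigr)^{3/4}\Bigl(\sum_Q\nu_Q^5\Bigr)^{1/4}\le C\ell^3m^{3/4}E^{1/4}.
\]
Hence $mP\le CE^2\ell^{-1/2}$. If a bond of the class meets $\Pi_t$, its endpoints are within $\ell$ of $\Pi_t$. So the class contributes at most $CE^{2/3}\ell^{-1/6}$, and these bounds are summable.
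\end{proof}

\subsection{An envelope of subexponential cost}

\begin{theorem}[Area law]\label{thm:area}
Every extensive system has an envelope of cost at most $\exp(CN^{2/3}\log^6N)$.
\end{theorem}

\begin{proof}[\bf Proof]
We construct a weighted finite automaton which reads the atoms in the order in which a moving plane meets them.

\medskip\noindent
\emph{Step 1: Discretization.} By Definition \ref{def:ext}(i) there is a configuration with $U_r\le CN$. By Lemma \ref{lem:stab} its interatomic distances are at least $N^{-C}$. So $U_r\le CN$, and hence $U\le CN$, on a subcube of $D$ of side $N^{-C}$. It follows that
\begin{equation}\label{E0}
\av f\ge e^{-\beta E_0}\quad\text{for some }E_0=CN\log N.
\end{equation}
By Lemma \ref{lem:stab} we can fix $r_0=N^{-C}\le1$ such that $U_r\le E_0$ implies $r_{ij}\ge4r_0$ for all pairs. Call a configuration \emph{separated} if all $r_{ij}\ge r_0$. Fix a \emph{coarse} level, with cells of side $h'\in[N^{-C},r_0/8]$, such that $U_r$ oscillates by at most $1$ on each coarse cell containing a separated configuration.

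The angular terms need another argument, since torsions are discontinuous. Let $V_1,\dots,V_J$ be the summands of $U_a$, so $J\le CN$. Let $\underline V_j$ be their infima on the cells of a \emph{fine} level $p_0$, of side $h\le h'$, and put $\underline U_a=\sum_j\underline V_j$. For a coarse cell $\mathcal C$ define
\[
Z_j=\int_{\mathcal C}\exp\Bigl(-\beta\sum_{i\le j}\underline V_i-\beta\sum_{i>j}V_i\Bigr).
\]
Each $V_j$ is bounded and involves at most four atoms, and each atom occurs in at most $C$ summands. Consider the probability measure on $\mathcal C$ defined by the integrand of $Z_{j-1}$. Conditionally on the other atoms, the joint density of the atoms of $V_j$ is at most $C$ times the uniform one. As $V_j-\underline V_j\ge0$ depends on at most twelve coordinates, we get
\[
Z_j/Z_{j-1}\le1+C(L/h')^{12}\av{V_j-\underline V_j}.
\]
By Lemma \ref{lem:reg} b) we can choose $p_0\le C\log N$ so that the right side is at most $1+1/N$. Then $Z_J\le CZ_0$. Consequently $\bar f=e^{-\beta(U_r+\underline U_a)}$ satisfies
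\begin{equation}\label{fbar}
f\le\bar f,\qquad\int_{\mathcal C}\bar f\le C\int_{\mathcal C}f\quad\text{if the coarse cell $\mathcal C$ contains a separated configuration.}
\end{equation}

A \emph{site} is the center of a dyadic cube of side $h$ in $(0,L)^3$. We identify a fine cell with its center $y=(y_1,\dots,y_N)$, an $N$-tuple of sites. Call $y$ \emph{low} if its cell meets $\{U_r\le E_0\}$. A low $y$ has all $r_{ij}\ge3r_0$ and $U_r(y)\le E_0+1$, hence $\calE(y)\le CN\log N$. On every other fine cell $f\le\av f$, by \eqref{E0}.

\medskip\noindent
\emph{Step 2: Choice of directions.} Given $\theta$, call $\theta\cdot\zeta$ the height of a point $\zeta$. Consider the dyadic subcubes $Q$ of $(0,L)^3$ with side $s\ge h$ and center $c_Q$ such that
\[
s=h\qquad\text{or}\qquad\theta\cdot c_Q\le t-4s .
\]
The maximal ones are the \emph{blocks at height $t$}. They partition the sites, and the partition becomes coarser as $t$ increases.

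Suppose that a block $Q\ne(0,L)^3$ contains a site of height at most $t$. Then $\theta\cdot c_Q\le t+s$. By maximality the center of its parent has height greater than $t-8s$, so $\theta\cdot c_Q>t-9s$. Thus $c_Q$ is within $9s$ of $\Pi_t$.

Put $B=CN^{2/3}\log N$. Say that $\theta$ is \emph{good for $y$} if, for every $t$, at most $B$ bonds meet $\Pi_t$ and at most $B$ blocks at height $t$ contain an atom of height at most $t$. There are $p_0+1\le C\log N$ possible sides $s$. So by Lemma \ref{lem:planes} and Markov's inequality, a random $\theta$ is good for a given low $y$ with probability at least $1/2$, provided the constant in $B$ is large.

There are $2^{dp_0}$ fine cells. By a union bound there is a set $\Theta$ of $dp_0+1\le CN\log N$ directions which contains a good direction for every low $y$. We may assume that for each $\theta\in\Theta$ distinct sites have distinct heights, since this holds almost surely.

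\medskip\noindent
\emph{Step 3: The automaton.} Fix $\theta\in\Theta$. Number the molecules within each species. Call a set $I$ of atoms \emph{legal} if at most $B$ bonds leave $I$ and, in each species, the molecules meeting $I$ form an initial segment of the numbering. Molecules are connected. So a legal set is determined by the lengths of these segments and the list of bonds leaving it, each with its endpoint in $I$ marked. This takes $CB\log N$ bits.

The automaton reads pairs $(i,y_i)$ of an atom and a site. Let $m=\lceil C\log N\rceil$, with a constant to be chosen in Step 4. After reading the atoms of a set $I$, its state consists of:
\begin{enumerate}
\item[(1)] the set $I$ and the last site read, whose height we call $t$;
\item[(2)] the sites of those atoms of $I$ which are within graph distance $3$ of an atom outside $I$;
\item[(3)] the blocks $Q$ at height $t$ which contain an atom of $I$ and, for each of them and each atom type, the moments $\sum_j(2y_j/h)^\alpha$ for all multi-indices $|\alpha|\le m$. The sum runs over the atoms of $I$ of that type in $Q$.
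\end{enumerate}
Initially $I=\emptyset$ and $t=-\infty$. The next state is determined by the current state and the pair read. Indeed, the list (2) can gain only the new atom, and in (3) old blocks only merge, whereupon their moments add.

Reading $(i,y_i)$ is allowed if $i\notin I$, $\theta\cdot y_i>t$, the set $I\cup\{i\}$ is legal, the new state lists at most $B$ blocks, and
\begin{equation}\label{test}
|y_i-c_Q|\ge2r_0\quad\text{for every block $Q$ listed in the current state.}
\end{equation}
We keep only the reachable states. The list (2) has at most $CB$ entries. Each block carries at most $C\log^3N$ moments, which are integers of at most $C\log^2N$ bits. So the number of states and transitions is at most
\begin{equation}\label{states}
\exp(CB\log^5N)\le\exp(CN^{2/3}\log^6N).
\end{equation}
We say that $y$ is \emph{accepted} if all its $N$ atoms can be read, necessarily in order of increasing height.

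Suppose that atom $j\in I$ lies in the listed block $Q$ and that $\theta\cdot y_i>t$. Then
\begin{equation}\label{far}
|y_j-c_Q|\le\tfrac14|y_i-c_Q| .
\end{equation}
Indeed, for $s=h$ the left side vanishes, and for $s>h$ we have $|y_j-c_Q|\le s$ and $|y_i-c_Q|\ge4s$. By \eqref{far}, every accepted configuration is separated, and every low configuration passes the tests \eqref{test}.

Fix identifications between the molecules of each species, and let $G$ be the group which permutes the molecules within the species. It preserves $f$, $\bar f$, separation, lowness, and goodness of $\theta$. If the sites of $y$ are distinct, exactly one $g\in G$ arranges the molecules of each species by the height of their lowest atom. Only this arrangement can be read through legal sets. Hence:
\begin{equation}\label{unique}
\begin{gathered}
\text{for each $y$, at most one $g\in G$ makes $gy$ accepted;}\\
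\text{exactly one does if $y$ is low and $\theta$ is good for $y$.}
\end{gathered}
\end{equation}

\medskip\noindent
\emph{Step 4: The weights.} To a transition reading $(i,y_i)$ we assign an energy $u$, made of two parts. The first is the sum of those bond terms and those $\underline V_j$ whose last atom to be read is $i$. Their other atoms are in the list (2).

The second part approximates the nonbonded interaction of $i$ with $I$. For $y_j\in Q$ and $\nu\in\{1,6,12\}$, replace $|y_i-y_j|^{-\nu}$ by its Taylor polynomial of degree $m$ in $y_j$ about $c_Q$. By Definition \ref{def:ext}(ii), the resulting sum over $j\in I$ depends only on $(i,y_i)$ and the data (3). With $R=|y_i-c_Q|$ and $\varrho=|y_j-c_Q|/R$, the Taylor series is the Gegenbauer expansion
\[
|y_i-y_j|^{-\nu}=R^{-\nu}\sum_{l\ge0}\varrho^l\,C_l^{(\nu/2)}(\cos\psi),\qquad|C_l^{(\nu/2)}(\cos\psi)|\le\binom{l+\nu-1}{l}\le2^{l+\nu},
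\]
where $\psi$ is the angle at $c_Q$. By \eqref{test} and \eqref{far}, the error for one pair is at most $Cr_0^{-12}2^{-m}$. We choose $m$ so that this is at most $N^{-2}$. The energies along an accepted $y$ then add up to $U_r(y)+\underline U_a(y)$, with error at most $1$. Moreover $|u|\le N^C$ for every transition.

Choose an integer $m_1\le N^C$ such that $2^{m_1}e^{-\beta u}\ge N$ for all transitions and $2^{m_1N}\av f\ge1$. Give each transition the integer weight $\lceil2^{m_1}e^{-\beta u}\rceil$. Let $\omega_\theta(y)$ be the product of the weights along $y$ if $y$ is accepted, and $0$ otherwise. Rounding changes the product by a factor at most $(1+1/N)^N$, and $U_r$ oscillates by at most $1$ on an accepted cell. So there is a power of two $\gamma$ with $c\,2^{m_1N}\le\gamma\le2^{m_1N}$ such that, for all $\theta\in\Theta$,
\begin{equation}\label{weights}
\gamma\bar f\le\omega_\theta\le C\gamma\bar f\quad\text{on every accepted cell.}
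\end{equation}
Now define
\[
w_\theta(y)=\sum_{g\in G}\omega_\theta(gy),\qquad w=\lceil\gamma\av f\rceil+\sum_{\theta\in\Theta}w_\theta .
\]
On low cells $w\ge\gamma f$, by Step 2, \eqref{unique} and \eqref{weights}. On the other cells the constant term gives the same bound. Conversely, $w_\theta\le C\gamma\bar f$, and $w_\theta$ vanishes unless $y$ is separated. So \eqref{fbar} gives $\av{w_\theta}\le C\gamma\av f$. Since $\gamma\av f\ge c$, we conclude that $\av w\le C(N\log N)\gamma\av f$. This is property (i) of an envelope.

\medskip\noindent
\emph{Step 5: Enumeration.} Replace each transition by as many parallel edges as its weight. An element $(y,j)\in[w_\theta]$ then corresponds bijectively to a pair consisting of some $g\in G$ and a path of length $N$ from the initial state. Here $g$ is given by \eqref{unique} and found by sorting, the path reads $gy$, and the mixed-radix digits of $j$ select the parallel edges.

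Tabulate the transitions, their weights, and the number of ways to complete a path from each state. All these integers have at most $N^C$ bits. With this table one passes between a path and its lexicographic rank, one transition at a time, in time polynomial in $N$ and the size of the table. Elements of $G$ are ranked and unranked in the factorial number system.

Finally, $[w]$ is the disjoint union of shifted copies of the $[w_\theta]$ and of the set belonging to the constant term. The shifts over a given $y$, and $w(y)$ itself, are found by running the automata. By \eqref{states} and (F2), all the required circuits have size at most $\exp(CN^{2/3}\log^6N)$.
\end{proof}

\subsection{Main result}

\begin{theorem}[Size of Boltzmann generators]\label{thm:main}
Let $N\ge2$ and $\beta>0$, let $U$ be a potential of the form \eqref{pot}, and let $\rho_1$ be its Boltzmann distribution on a domain $\Omega\subset D$. Let $0<\eps\le\frac14$ and $n=\lceil\log_2(1/\eps)\rceil$.\\[1mm]
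{\rm a)} For every probability density $\rho_0$ on $\Omega$ there is a two-layer RealNVP flow with $F(\Omega)\subset\Omega$ and $W_2(F_\sharp\rho_0,\rho_1)<\eps$.\\[1mm]
{\rm b)} If $\Omega$ is semialgebraic, there is a number $M$, independent of $\eps$, with the following properties.
\begin{enumerate}
\item[{\rm(i)}] For every admissible $\rho_0$ there is a two-layer flow with $F(D)\subset D$ and
\[
W_2(F_\sharp\rho_0,\rho_1)<\eps,\qquad\operatorname{size}(F)\le M\,n\log^3n .
\]
\item[{\rm(ii)}] For $\rho_0$ uniform on $D$ there is a five-layer flow with
\[
\|F_\sharp\rho_0-\rho_1\|_{L^1(\R^d)}<\eps,\qquad\operatorname{size}(F)\le M\,\eps^{-2}n^3 .
\]
\end{enumerate}
{\rm c)} If the system is extensive, then {\rm b)} holds with
\[
M=\exp(CN^{2/3}\log^6N),
\]
where $C$ depends only on $\Lambda$.
\end{theorem}

Part a) gives the conclusion of \cite[Theorem 4]{RF} for $N\ge2$ with the least possible number of layers, and without regularity assumptions on $\Omega$ or $\rho_0$. By Proposition \ref{prop:lower}, the dependence on $\eps$ in b)(i) is optimal up to a factor $(\log\log(1/\eps))^4$, for every nonconstant potential and almost every temperature.

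\begin{proof}[\bf Proof]
Since $f$ is bounded and $\av f>0$, the function $w=1$ of level $0$ is an envelope of some finite cost. So b) follows from Theorem \ref{thm:reject}. Part c) follows from Theorems \ref{thm:reject} and \ref{thm:area}.

For a), choose a finitely supported probability measure in $\Omega$ within $\eps/2$ of $\rho_1$. Join its atoms by a polygonal path in $\Omega$. As $d_a\ge3$, a small perturbation of the vertices makes any four of their projections to $\R^{d_a}$ affinely independent. The projection is then injective on the path.

The law of $x_d$ under $\rho_0$ has no atoms. So we can parametrize the path by a continuous map $\Gamma:\R\to\Omega$, resting at the appropriate vertices and moving quickly between them, such that the law of $\Gamma(x_d)$ is within $3\eps/4$ of $\rho_1$. By Tietze's theorem there is a continuous $g:\R^{d_a}\to\R^{d_b}$ with $g\circ\Gamma_a=\Gamma_b$. Consider the two couplings
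\[
z_a=2^{-m}x_a+\Gamma_a(x_d),\qquad z_b=2^{-m}x_b+g(z_a).
\]
As $m\to\infty$, their composition tends to $x\mapsto\Gamma(x_d)$ uniformly on $\Omega$. ReLU networks with dyadic rational weights approximate $\Gamma_a$ and $g$ uniformly on compact sets, and such weights can be built from our finite set. So two-layer flows approximate $x\mapsto\Gamma(x_d)$ uniformly on $\Omega$. The path is a compact subset of $\Omega$, and a) follows.
\end{proof}

\section{Discussion and conclusions}

The singularities of molecular force fields do not force Boltzmann generators to be large. In the Wasserstein distance, the size grows almost linearly in the number of correct digits. Long-range forces and metastability do not force exponential growth in $N$ either, because the atoms on one side of a suitable plane act on the others through about $N^{2/3}$ numbers.

The results have limits. They concern representation and say nothing about training. The constants are large, the networks inside the layers are deep, and the flows are badly conditioned. If $\Omega$ is not the box, the flows of Theorem \ref{thm:main} b)(i) are only shown to map into $D$, and those of b)(ii) may send mass of order $\eps$ outside $D$. Our lower bound concerns weights from a finite set. We have not shown that the exponent $2/3$ in $N$, or the exponent $2$ in the $L^1$ bound, is optimal. It would be interesting to decide this, and to know whether the area law persists for well-conditioned flows.

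\end{document}
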